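\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}[section]
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\title{The cost of estimation in same-realisation prediction\\ of long memory processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear process with memory parameter $d\in(0,1/2)$ is forecast by an autoregression of order $k$, fitted by least squares to $n$ observations of the same realisation. For Gaussian processes, Godet (2007) found the leading term of the excess mean-squared error when $k^4=o(n^{1-2d-\delta})$. We determine the next term, which is the cost of estimating the coefficients. Our expansion is uniform over $1\le k\le n^{1-\delta}$ and does not require normality. The cost is the usual complexity term, of order $k/n$, \emph{minus} an explicit memory term. For a FARIMA process with $d>1/4$ it changes sign at an explicit multiple of $n^{1-1/(4d)}$. Below this order the fitted predictor beats the best linear predictor of order $k$ with known coefficients. The same-realisation and independent-realisation costs are equivalent only far above it. We also prove moment bounds for the inverse empirical covariance matrix and a central limit theorem, both for orders up to $n^{1-\delta}$.
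\end{abstract}

\section{Introduction}

Let $(X_t)_{t\in\mathbb Z}$ be a centred stationary process observed at times $1,\dots,n$. A standard way to forecast $X_{n+1}$ is to fit an autoregression of order $k$ by least squares. The error of this rule can be measured on an independent copy of the process, or on the series that was used for the fit. The second problem, same-realisation prediction, is the one met in practice. In both problems the mean-squared error has three parts: the innovation variance, which we normalise to $1$, the loss $s_k^2$ from using only $k$ lags, and the \emph{cost of estimation}.

Under short memory, Ing and Wei \cite{IW} showed that the last two parts add up to $(s_k^2+k/n)(1+o(1))$ on the same realisation, uniformly in $k\le K_n$, if $K_n^{2+\delta}=O(n)$. The same expression governs independent-realisation prediction; see \cite{JK} for general weakly dependent processes under the same condition on $K_n$. For a fixed order, the cost of estimation has been computed in settings where it is of order $1/n$ \cite{KY,HIT,HIY}.

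Under long memory, Godet \cite{Godet} obtained the formula of Ing and Wei for Gaussian processes with $K_n^4=o(n^{1-2d-\delta})$. Ing, Chiou and Guo \cite{ICG} later bounded the inverse empirical covariance matrix in probability without normality, for orders below $n^{\min(1/2,1-2d)}$. Chan, Huang and Ing \cite{CHI} treated correctly specified parametric models. Godet's theorem leaves the cost of estimation undetermined. Indeed, for the usual long memory models $s_k^2\sim d^2/k$ (Inoue \cite{Inoue}), so in her range $k/n$ is absorbed by the error term. Her range also excludes the best order, which is proportional to $\sqrt n$. She pointed out that the two prediction problems need not be equivalent under long memory.

We compute the cost of estimation in both problems, for all $k\le K_n=O(n^{1-\delta})$. For a FARIMA process and $k\to\infty$, the same-realisation cost is
\begin{equation}\label{intro}
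(1+o(1))\frac kn-(1+o(1))\frac{\beta_d}{n}\Big(\frac nk\Big)^{4d-1},
\qquad
\beta_d=\frac{\Gamma(1-d)^2}{d(1-2d)\,\Gamma(d)^2\,\Gamma(1-2d)^2}.
\end{equation}
When $d>1/4$ the negative term dominates for small orders. On an independent realisation that term has the opposite sign and is divided by $4d-1$.

Section \ref{mom} contains the moment bounds. Section \ref{err} contains the main results, Theorems \ref{main} and \ref{explicit}, which include Godet's formula for $K_n=O(n^{1-\delta})$. Section \ref{clt} extends her central limit theorem. Two longer proofs are given in the appendix.

\paragraph{Definition of the Predictor}
Let $\gamma$ be the autocovariance function. Put $\X_t(k)=(X_t,\dots,X_{t-k+1})'$ and $\Sigma(k)=\E\X_t(k)\X_t(k)'$. The best linear predictor of $X_{t+1}$ from $\X_t(k)$ is written $\widetilde X_{t+1}(k)=-\sum_{j=1}^ka_{j,k}X_{t+1-j}$. With $(\e_t)$ the innovations, set
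\[
\e_{t+1,k}=X_{t+1}-\widetilde X_{t+1}(k),\qquad S_t=\e_{t+1,k}-\e_{t+1},\qquad s_k^2=\E S_t^2,\qquad \sigma_k^2=\E\e_{t+1,k}^2=1+s_k^2 .
\]

\paragraph{Estimation of the Forecast Coefficients}
Throughout, the largest order satisfies
\begin{equation}\label{K}
K_n=O(n^{1-\delta})\quad\text{for some }\delta\in(0,1),
\end{equation}
and $N=n-K_n$. For $1\le k\le K_n$ define
\[
\widehat\Sigma_n(k)=\frac1N\sum_{t=K_n}^{n-1}\X_t(k)\X_t(k)',\qquad
\widehat{\mathbf a}(k)=\widehat\Sigma_n(k)^{-1}\frac1N\sum_{t=K_n}^{n-1}\X_t(k)X_{t+1},
\]
and $\widehat X_{n+1}(k)=\X_n(k)'\widehat{\mathbf a}(k)$. If $X^*$ is an independent copy of $X$, the two risks are
\[
R_n(k)=\E\big(X_{n+1}-\widehat X_{n+1}(k)\big)^2,\qquad
R_n^*(k)=\E\big(X^*_{n+1}-\X^*_n(k)'\widehat{\mathbf a}(k)\big)^2 .
\]
The costs of estimation are $R_n(k)-\sigma_k^2$ and $R_n^*(k)-\sigma_k^2$.

We use the following assumptions, in which $d\in(0,1/2)$.
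\begin{itemize}
\item[A.1] $X_t=\sum_{j\ge0}b_j\e_{t-j}$ and $\e_t=\sum_{j\ge0}a_jX_{t-j}$, where $a_0=b_0=1$ and, for every $\eta>0$, $a_j=O(j^{-d-1+\eta})$ and $b_j=O(j^{d-1+\eta})$.
\item[A.2] The $\e_t$ are independent and identically distributed, with mean $0$, variance $1$, moments of all orders, and a density of bounded variation.
\item[A.3] For a positive slowly varying function $\ell$,
\[
b_j\sim \ell(j)j^{d-1},\qquad a_j\sim-\frac{d\sin(\pi d)}{\pi}\,\frac{j^{-d-1}}{\ell(j)} .
\]
\end{itemize}
Assumptions A.1 and A.2 and condition \eqref{K} are in force everywhere. Hypothesis H.1 of \cite{Godet} is A.1 with Gaussian innovations, and hypotheses H.2--H.4 of that paper are not needed for Theorems \ref{thmom} and \ref{main}. Assumption A.3 is the long memory condition of Inoue and Kasahara \cite{IK}, and is used only where stated. It holds with constant $\ell$ for causal invertible FARIMA processes \cite[Example 2.6]{IK}.

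\section{Moment bounds}\label{mom}

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the Euclidean, spectral, Frobenius and $L^q$ norms, and $\mathcal F_t=\sigma(\e_s:s\le t)$. Constants $C$ never depend on $n$ or $k$. The notation $\varphi\prec\phi$, or $\varphi=O_\prec(\phi)$, means that for every $\eta>0$ we have $|\varphi|\le C_\eta n^\eta\phi$ for large $n$, uniformly in $k$ and in time indices. For $1\le k\le n$ put
\[
\rho=(k/n)^{1-2d},\quad \tau=(k/n)^{1/2}+\rho,\quad v_0=k/n,\quad v_1=\min(\rho s_k^2,\tau^2/k),\quad v=v_0+v_1 .
\]
Note that $\tau\le2\sqrt\rho$. For $k\le K_n$, both $\rho$ and $\tau$ are bounded by a negative power of $n$.

We first choose coordinates in which the regressors are close to $k$ consecutive innovations. Sequences indexed by $m\ge0$ are extended by zero.

\begin{lm}\label{coord}
There is an invertible matrix $D$ with $\|D\|\le\sum_j|a_j|$ such that $Z_t=D\X_t(k)$ has identity covariance and
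\[
Z_t=\sum_{m\ge0}z_m\e_{t-m},\qquad S_t=\sum_{m\ge0}y_m\e_{t-m},\qquad z_m=u_m+x_m .
\]
Here $u_{k-1},\dots,u_0$ is the canonical basis of $\mathbb R^k$ and $u_m=0$ for $m\ge k$. For every $\eta>0$, the numbers $\psi_m=|x_m|+\sqrt k|y_m|$ satisfy
\begin{equation}\label{psi}
\sum_m\psi_m^2\le C_\eta k^\eta,\qquad \psi_m\le C_\eta k^{1/2-d}m^{d-1+\eta}\quad(m\ge2k).
\end{equation}
\end{lm}

\begin{proof}
By A.1, $\sum_{l=0}^ma_lb_{m-l}=0$ for $m\ge1$. Hence, for $i\ge1$,
\begin{equation}\label{filter}
\sum_{l=0}^{i-1}a_lX_{t-k+i-l}=\e_{t-k+i}+\sum_{j\ge1}H_{ij}\e_{t-k+1-j},
\qquad H_{ij}=-\sum_{l=0}^{j-1}b_la_{i+j-1-l}.
\end{equation}
Let $\eta$ be small. If $j\le i$, then $|H_{ij}|\le Ci^{-1-d+\eta}j^{d+\eta}$. If $j>i$, the terms with $l<j/2$ contribute at most $Cj^{-1+2\eta}$, and the others at most $Cj^{d-1+\eta}i^{-d+\eta}$. So, for every $\eta>0$,
\begin{equation}\label{H}
|H_{ij}|\le C_\eta\, i^{-d}(i+j)^{d-1+\eta}.
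\end{equation}
Let $H=(H_{ij})_{i\le k,\,j\ge1}$ and $g=(H_{k+1,j})_{j\ge1}$. By \eqref{H}, $\|H\|_F^2+k|g|^2\le C_\eta k^\eta$.

Put $\mathbf e=(\e_{t-k+i})_{1\le i\le k}$ and $\mathbf p=(\e_{t-k+1-j})_{j\ge1}$. The first $k$ variables in \eqref{filter} form the vector $\mathbf e+H\mathbf p$. It is the image of $\X_t(k)$ under an invertible matrix of norm at most $\sum|a_j|$, and its covariance is $I+HH'$. Define
\[
W=(I+HH')^{-1/2},\qquad Z_t=W(\mathbf e+H\mathbf p),\qquad w=WHg .
\]
We have $\|W\|\le1$, and $\|W-I\|_F\le\|H\|_F$ because $1-(1+s^2)^{-1/2}\le s$ for $s\ge0$. Thus $\sum|x_m|^2\le2\|H\|_F^2$. Projecting the variable \eqref{filter} with $i=k+1$ on $Z_t$ gives
\begin{equation}\label{S}
\e_{t+1,k}=\sum_{l=0}^ka_lX_{t+1-l}-w'Z_t,\qquad S_t=g'\mathbf p-w'Z_t,\qquad s_k^2=|g|^2-|w|^2 .
\end{equation}
This proves the first bound in \eqref{psi}, and shows that $|w|\le|g|$. For $m=k-1+j$ with $j\ge1$,
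\begin{equation}\label{far}
z_m=WH_{\cdot j},\qquad y_m=g_j-w'z_m .
\end{equation}
The second bound follows from \eqref{H} and \eqref{far}.
\end{proof}

Since $Z_t$ has identity covariance and is orthogonal to $S_t$,
\begin{equation}\label{orth}
\sum_mz_mz_m'=I,\qquad \sum_my_mz_m=0,\qquad |z_m|\le1 .
\end{equation}
Let $G=N^{-1}\sum_{t=K_n}^{n-1}Z_tZ_t'$ and $\Delta=G-I$.

\begin{thm}\label{thmom}
For every $q\ge1$ and all large $n$, uniformly in $1\le k\le K_n$,
\[
\E\|\Delta\|^q\prec\tau^q,\qquad \E\|G^{-1}\|^q=O(1).
\]
Consequently $\E\|\widehat\Sigma_n(k)^{-1}\|^q=O(1)$ and $\E\|\widehat\Sigma_n(k)^{-1}-\Sigma(k)^{-1}\|^q\prec\tau^q$.
\end{thm}

The proof rests on two lemmas. The first is also the main tool of Section \ref{err}. It concerns the centred variables
\[
Q_t=Z_tZ_t'-I,\qquad U_t^0=Z_t\e_{t+1},\qquad U^1_t=Z_tS_t .
\]

\begin{lm}\label{chain}
Fix $p\ge2$ and $i,j\in\{0,1\}$. Uniformly in $1\le k\le n$,
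\begin{align}
n^{-p}\sum\big|\E\tr(Q_{t_1}\cdots Q_{t_p})\big|&\prec k\tau^p,\label{closed}\\
n^{1-p}\sideset{}{^*}\sum\big|\E\big[(U^i_{t_1})'Q_{t_2}\cdots Q_{t_{p-1}}U^j_{t_p}\big]\big|&\prec\sqrt{v_iv_j}\;\tau^{p-2}.\label{open}
\end{align}
Both sums are over $(t_1,\dots,t_p)\in\{0,\dots,n\}^p$, and in $\sum^*$ any one coordinate is held at an arbitrary fixed value. The bound \eqref{open} also holds with $n^{-p}\sum$ in place of $n^{1-p}\sum^*$.
\end{lm}

\begin{proof}
For two sequences $f,\tilde f$ of vectors or scalars with nonnegative entries, put
\[
T_{ss'}(f,\tilde f)=\frac1n\sum_{t=0}^{2n}f_{t-s}\tilde f_{t-s'}',\qquad
[f,\tilde f]^2=\sum_{s,s'\in\mathbb Z}\|T_{ss'}(f,\tilde f)\|^2,\qquad
\langle f\rangle_h=\sum_mf_m'f_{m+h}.
\]
Bounding the spectral norm by the Frobenius norm and expanding gives
\begin{equation}\label{frob}
[f,\tilde f]^2\le\frac Cn\sum_{|h|\le2n}\langle f\rangle_h\langle\tilde f\rangle_h .
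\end{equation}
Let $\bar x,\bar y$ be the entrywise absolute values of $x,y$. Let $\iota_m=1_{\{m=-1\}}$, so that $\e_{t+1}=\sum\iota_m\e_{t-m}$. Put $\omega_h=(1+|h|/k)^{2d-1}$.

For $|h|\le2n$ we have $\sum_m\psi_m\psi_{m+h}\prec\omega_h$. When $|h|\le2k$ this follows from \eqref{psi} and the Cauchy--Schwarz inequality. When $h>2k$, \eqref{psi} shows that the terms $m<2k$ contribute $O_\prec((k/h)^{1-d})$ and the others $O_\prec((k/h)^{1-2d})$. Therefore
\[
\langle u\rangle_h=k1_{\{h=0\}},\quad \langle\iota\rangle_h=1_{\{h=0\}},\quad
\langle\bar x\rangle_h\prec\omega_h,\quad \langle\bar y\rangle_h\prec\min(s_k^2,\omega_h/k).
\]
Also $n^{-1}\sum_{|h|\le2n}\omega_h\le C\rho$ and $n^{-1}\sum_{|h|\le2n}\omega_h^2\prec\tau^2$. With $f=u+\bar x$, we claim that
\begin{equation}\label{three}
[f,f]\prec\tau,\qquad [f,\iota]\prec\sqrt{v_0},\qquad [f,\bar y]\prec\sqrt{v_1}.
\end{equation}
After the triangle inequality, \eqref{frob} bounds every term as required except $[u,u]$. The matrix $nT_{ss'}(u,u)$ has at most one nonzero entry, equal to $1$, in each row and each column. It vanishes unless $|s-s'|<k$ and $-k<s\le2n$. So $[u,u]^2\le Ck/n$, and \eqref{three} follows.

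Let $\chi_{ss'}=\e_s\e_{s'}-1_{\{s=s'\}}$. By \eqref{orth},
\[
Q_t=\sum_{s,s'}z_{t-s}z_{t-s'}'\chi_{ss'},\quad
U_t^0=\sum_{s,s'}z_{t-s}\iota_{t-s'}\chi_{ss'},\quad
U_t^1=\sum_{s,s'}z_{t-s}y_{t-s'}\chi_{ss'} .
\]
The square partial sums converge in every $L^q$, so it is enough to bound expectations of products of finite sums.

The expectation of $\chi_{s_1s_1'}\cdots\chi_{s_ps_p'}$ is bounded by a constant. By independence, it vanishes unless each value taken by the indices occurs in at least two of the $p$ factors. Group the remaining terms by the pattern of equalities among the $2p$ indices. There are finitely many patterns. Replace all coefficients by their entrywise absolute values, which for $z$ are at most $f$, and sum over $(t_1,\dots,t_p)\in\{0,\dots,2n\}^p$ with weight $n^{-p}$. Each of the $p$ factors becomes one of the matrices or vectors $T_{s_ls_l'}$ occurring in \eqref{three}. The contribution of a pattern is thus at most
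\[
C\sum\prod_{l=1}^p\|T_{s_ls_l'}\|,
\]
with an extra factor $k$ in the case of the trace. This sum has one variable for each block of the pattern, and each variable occurs in at least two factors.

For two or more nonnegative sequences, $\sum_s\prod_l\varphi_l(s)\le\prod_l(\sum_s\varphi_l(s)^2)^{1/2}$. Apply this to one variable after another, as in the generalised H\"older inequality of \cite{Finner}. The sum is then at most the product of the $p$ corresponding quantities in \eqref{three}. This proves \eqref{closed} and the unrestricted form of \eqref{open}, even with times in $\{0,\dots,2n\}$.

Finally, translate each tuple in $\sum^*$ by $1,\dots,n$. The resulting tuples are distinct and lie in $\{0,\dots,2n\}^p$. By stationarity the expectations are unchanged. Hence $n\sum^*$ is at most the sum just bounded.
\end{proof}

\begin{lm}\label{crude}
For every $q\ge1$ and all large $n$, $\max_{k\le K_n}\E\|G^{-1}\|^q\le C_qn^{56q}$.
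\end{lm}

This is proved in Section \ref{appA}.

\begin{proof}[Proof of Theorem \ref{thmom}]
For even $p$, \eqref{closed} gives $\E\|\Delta\|^p\le\E\tr\Delta^p\prec k\tau^p$. As $p$ can be taken arbitrarily large, the first bound follows from Jensen's inequality. It implies that $\PP(\|\Delta\|>1/2)$ decays faster than any power of $n$. By Lemma \ref{crude},
\[
\E\|G^{-1}\|^q\le2^q+\big(\E\|G^{-1}\|^{2q}\;\PP(\|\Delta\|>1/2)\big)^{1/2}=O(1).
\]
The last assertions follow from $\widehat\Sigma_n(k)^{-1}=D'G^{-1}D$, $\Sigma(k)^{-1}=D'D$ and $G^{-1}-I=-G^{-1}\Delta$.
\end{proof}

\section{The mean-squared prediction error}\label{err}

Put $U_t=U_t^0+U_t^1=Z_t\e_{t+1,k}$ and $\xi=N^{-1}\sum_{t=K_n}^{n-1}U_t$. The normal equations give
\begin{equation}\label{dec}
X_{n+1}-\widehat X_{n+1}(k)=\e_{n+1,k}-Z_n'G^{-1}\xi .
\end{equation}
Both risks can be expressed through
\[
c_k(h)=\E U_0'U_h=\E\big[\e_{1,k}\,\e_{h+1,k}\,\X_0(k)'\Sigma(k)^{-1}\X_h(k)\big].
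\]
If $\kappa$ is the fourth cumulant of $\e_0$, then \eqref{orth} gives
\begin{equation}\label{c0}
c_k(0)=k\sigma_k^2+\kappa\sum_m|z_m|^2y_m^2,\qquad |c_k(0)-k\sigma_k^2|\le|\kappa|s_k^2 .
\end{equation}

\begin{thm}\label{main}
Assume A.1, A.2 and \eqref{K}. Uniformly in $1\le k\le K_n$,
\begin{align}
R_n(k)-\sigma_k^2&=\frac{c_k(0)}N-\frac2{N^2}\sum_{h=1}^Nh\,c_k(h)+O_\prec(\tau v),\label{same}\\
R^*_n(k)-\sigma_k^2&=\frac{c_k(0)}N+\frac2{N^2}\sum_{h=1}^N(N-h)\,c_k(h)+O_\prec(\tau v).\label{indep}
\end{align}
In particular, with $L_n(k)=s_k^2+k/N$,
\begin{equation}\label{first}
\left|\frac{R_n(k)-1}{L_n(k)}-1\right|+\left|\frac{R^*_n(k)-1}{L_n(k)}-1\right|\prec\Big(\frac kn\Big)^{1/2-d},
\end{equation}
so the left-hand side tends to $0$ uniformly in $1\le k\le K_n$.
\end{thm}

\paragraph{Remark}
Formula \eqref{first} gives the conclusion of \cite[Theorem 2]{Godet}, with a rate, and raises the limiting exponent of $K_n$ from $(1-2d)/4$ to $1$. No larger exponent is possible, since $\widehat\Sigma_n(k)$ is singular for $k>N$. We make no claim for orders such as $n/\log n$.

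\begin{proof}
We bound the terms of the Neumann series of $G^{-1}$, sum that series, and then compare the result with $L_n(k)$.

\emph{First step.} Fix $m\ge0$. Write $\Delta$ and $\xi$ as averages of the $Q_t$ and $U_t$, and apply \eqref{open}. In the last two lines below, one time is held at $n$:
\begin{align}
\E|\Delta^m\xi|^2&\prec v\tau^{2m},\label{s1}\\
\E(Z_n'\Delta^m\xi)^2-\E|\Delta^m\xi|^2=\E\,\xi'\Delta^mQ_n\Delta^m\xi&\prec v\tau^{2m+1},\label{s2}\\
\E\,U_n'\Delta^m\xi&\prec v\tau^m.\label{s3}
\end{align}

\emph{Second step.} For any $J\ge1$,
\[
G^{-1}\xi=\sum_{m<J}(-\Delta)^m\xi+(-\Delta)^JG^{-1}\xi .
\]
The $L^q$ norm of a linear form in the innovations is at most $C_q$ times its $L^2$ norm. Hence $|Z_t|$, $|U_t|$ and $|\xi|$ have $L^q$ norms $O(\sqrt k)$. By Theorem \ref{thmom} we can fix $J$ so that the length of the last vector above has $L^4$ norm $O(n^{-3})$. As $\tau v\ge n^{-3/2}$, this vector is negligible. Now \eqref{s1}--\eqref{s3} give
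\begin{equation}\label{lin}
\E|(G^{-1}-I)\xi|^2+\E\big(Z_n'(G^{-1}-I)\xi\big)^2\prec\tau^2v,\qquad \E\,U_n'(G^{-1}-I)\xi\prec\tau v .
\end{equation}
Square \eqref{dec}. Using \eqref{lin}, the case $m=0$ of \eqref{s1} and \eqref{s2}, and the Cauchy--Schwarz inequality, we obtain
\[
R_n(k)=\sigma_k^2+\E|\xi|^2-2\E U_n'\xi+O_\prec(\tau v).
\]
Likewise $R_n^*(k)=\sigma_k^2+\E|G^{-1}\xi|^2=\sigma_k^2+\E|\xi|^2+O_\prec(\tau v)$. By stationarity,
\[
\E|\xi|^2=\frac{c_k(0)}N+\frac2{N^2}\sum_{h=1}^N(N-h)c_k(h),\qquad \E U_n'\xi=\frac1N\sum_{h=1}^Nc_k(h).
\]
This proves \eqref{same} and \eqref{indep}.

\emph{Third step.} The $U_t^0$ are martingale differences, so $\E(U_0^0)'U_h^0=0$ for $h\ge1$. By \eqref{open} with $p=2$,
\begin{equation}\label{sumc}
\frac1n\sum_{h=1}^n|c_k(h)|\prec\sqrt{v_0v_1}+v_1\qquad(1\le k\le n).
\end{equation}
We have $v_0\le L_n(k)$, $v_1\le\rho L_n(k)$ and $\tau\le2\sqrt\rho$. By \eqref{c0}, also $|c_k(0)-k|/N\le C\rho L_n(k)$. Hence both costs equal $k/N+O_\prec(\sqrt\rho\,L_n(k))$, which is \eqref{first}.
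\end{proof}

Under A.3 the sums in Theorem \ref{main} can be evaluated. Define
\[
A_k=1+\sum_{j=1}^ka_{j,k},\qquad \Lambda_k=A_k^2\;\one'\Sigma(k)^{-1}\one,\qquad M_n(k)=\frac{\gamma(n)^2\Lambda_k}{d},
\]
where $\one=(1,\dots,1)'$.

\begin{thm}\label{explicit}
Assume A.1--A.3 and \eqref{K}. For every $d\in(0,1/2)$, uniformly in $1\le k\le K_n$,
\begin{equation}\label{ex1}
R_n(k)-\sigma_k^2=\frac{c_k(0)}n-M_n(k)+o\Big(\frac kn+M_n(k)\Big).
\end{equation}
If $d>1/4$, then also, uniformly in $1\le k\le K_n$,
\begin{equation}\label{ex2}
R^*_n(k)-\sigma_k^2=\frac{c_k(0)}n+\frac{M_n(k)}{4d-1}+o\Big(\frac kn+M_n(k)\Big).
\end{equation}
As $k\to\infty$, $c_k(0)\sim k$ and $M_n(k)\sim\beta_d\,k^{-1}\gamma(n)^2/\gamma(k)^2$, with $\beta_d$ as in \eqref{intro}.
\end{thm}

The proof uses the next lemma, proved in Section \ref{appB}. Its first limit is known from the work of Inoue \cite{Inoue,Inoue2}.

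\begin{lm}\label{rv}
Assume A.3.
\begin{itemize}
\item[(a)] As $k\to\infty$, $ks_k^2\to d^2$, $k\max_my_m^2\to0$ and $k\gamma(k)^2\Lambda_k\to d\beta_d$. Moreover $\Lambda_k>0$ for all $k$.
\item[(b)] For each $\epsilon\in(0,1)$, $c_k(h)\sim2\gamma(h)^2\Lambda_k$ as $h\to\infty$, uniformly in $1\le k\le h^{1-\epsilon}$.
\end{itemize}
\end{lm}

\begin{proof}[Proof of Theorem \ref{explicit}]
The last assertion follows from \eqref{c0} and Lemma \ref{rv}(a). Under A.3, $\gamma$ is regularly varying with index $2d-1$. So the same lemma gives, uniformly in $k\le K_n$,
\[
M_n(k)=n^{-1+o(1)}(n/k)^{4d-1}=n^{o(1)}\rho^2/k .
\]
Call a term negligible if it is $O(n^{-c}(k/n+\rho^2/k))$ for some $c>0$. Such a term is $o(k/n+M_n(k))$. Since $v\le3(k/n+\rho^2/k)$, the remainders in Theorem \ref{main} are negligible.

Let $r=\lceil n^{1-\delta/2}\rceil$ and $\theta=1+(r/k)^{4d-1}$. Applying \eqref{sumc} with $r$ in place of $n$ gives
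\[
\sum_{h=1}^r|c_k(h)|\prec\sqrt{k\theta}+\theta .
\]
The lags $h\le r$ therefore contribute to \eqref{same} a term
\[
O_\prec\Big(\frac r{n^2}(k+\theta)\Big)=O_\prec\Big(\frac rn\,\frac kn+\Big(\frac rn\Big)^{4d}\frac{\rho^2}k\Big),
\]
which is negligible. Suppose that $d>1/4$. Then $k+(n/k)^{4d-1}\ge n^{1-1/(4d)}$, so $1/n$ is negligible. Hence so are $\theta/n=1/n+(r/n)^{4d-1}\rho^2/k$ and $\sqrt{k\theta}/n$. In this case the lags $h\le r$ are negligible in \eqref{indep} as well.

For $h>r$ and large $n$ we have $k\le h^{1-\delta/2}$, so Lemma \ref{rv}(b) applies. By Karamata's theorem,
\[
\sum_{r<h\le N}h\gamma(h)^2\sim\frac{n^2\gamma(n)^2}{4d},\qquad
\sum_{r<h\le N}\gamma(h)^2\sim\frac{n\gamma(n)^2}{4d-1}\quad(d>1/4).
\]
Substituting in \eqref{same} and \eqref{indep}, and using $N\sim n$, gives \eqref{ex1} and \eqref{ex2}.
\end{proof}

We can now compare with the short memory case. Take $\ell$ constant, as for a FARIMA process. If $d<1/4$, the memory term is $o(1/n)$. The cost $c_k(0)/n$, known for fixed orders \cite{HIT}, is then valid up to $o(k/n)$ for all $k\le K_n$. If $d=1/4$, the memory term is of order $1/n$ and matters only for bounded $k$. If $d>1/4$, let
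\[
k_n^*=\beta_d^{1/(4d)}\,n^{1-1/(4d)} .
\]
For orders $k\le K_n$ with $k/k_n^*\to\lambda\in[0,\infty]$, Theorem \ref{explicit} gives
\begin{equation}\label{ratio}
\frac{R_n(k)-\sigma_k^2}{R_n^*(k)-\sigma_k^2}\longrightarrow\frac{\lambda^{4d}-1}{\lambda^{4d}+1/(4d-1)},
\end{equation}
where the limit is read as $1$ for $\lambda=\infty$. Thus the two costs are equivalent if and only if $k/k_n^*\to\infty$.

When $\lambda<1$, and in particular for fixed $k$, \eqref{ratio} shows that $R_n(k)<\sigma_k^2$ for large $n$. This is possible because the fitted coefficients depend on the remote past. That past carries information about $X_{n+1}$ which the last $k$ observations do not contain.

Theorem \ref{main} also reaches the best order. Under A.3, if $K_n/\sqrt n\to\infty$, then \eqref{first} and $s_k^2\sim d^2/k$ show that every minimiser of $R_n$ is asymptotic to $d\sqrt n$, and that $\min_kR_n(k)-1\sim2d/\sqrt n$.

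\paragraph{Remark}
The error decomposition in \cite{Godet} is that of ordinary least squares, which we have used. The definition of $\widehat\Sigma_n(k)$ displayed there also includes the term $t=n$. For Gaussian processes this does not affect Theorems \ref{main} and \ref{explicit}. The extra term divides the predictor by $1+Z_n'G^{-1}Z_n/N$. The variable $Z_n'G^{-1}\xi$ has $L^2$ norm $O_\prec(\tau)$ and $L^4$ norm $O(n)$. By Theorem \ref{thmom} and H\"older's inequality, the predictor therefore changes by $-N^{-1}|Z_n|^2\widetilde X_{n+1}(k)$, up to $O_\prec(\tau k/n)$ in $L^2$. This variable has $L^2$ norm $O(k/n)$ and is independent of $\e_{n+1,k}$. So $R_n(k)$ changes by $O_\prec(\tau k/n)$. In the coordinates $Z_t$ the coefficient vector changes by $-N^{-1}G^{-1}Z_n$ times the new predictor, which is $O_\prec(\sqrt k/n)$ in $L^2$. So $R_n^*(k)$ changes by $O_\prec(\sqrt{vk}/n)=O_\prec(\tau v)$.

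\section{Central limit theorem}\label{clt}

Let $\widetilde X_{n+1}=X_{n+1}-\e_{n+1}$ be the Wiener--Kolmogorov predictor.

\begin{thm}\label{thclt}
Assume A.1, A.2 and \eqref{K}, and let $k=k_n\to\infty$ with $k_n\le K_n$. If the innovations are Gaussian, or if A.3 holds, then
\[
\frac{\widetilde X_{n+1}-\widehat X_{n+1}(k)}{\sqrt{L_n(k)}}\Longrightarrow\mathcal N(0,1).
\]
\end{thm}

\begin{proof}
Write $L=L_n(k)$, $r=\lceil n^{1-\delta/2}\rceil$ and $\xi^\circ=N^{-1}\sum_{t=K_n}^{n-r-1}U^0_t$. By \eqref{dec}, the numerator is $S_n-Z_n'G^{-1}\xi$. Apply \eqref{open} as in \eqref{s1} and \eqref{s2}, the second time with $r$ in place of $n$. This gives
\[
\E\Big(Z_n'\frac1N\sum_{t=K_n}^{n-1}U_t^1\Big)^2\prec\rho L,\qquad
\E\Big(Z_n'\frac1N\sum_{t=n-r}^{n-1}U_t^0\Big)^2\prec\frac rnL .
\]
Also $\E|\xi^\circ|^2\le L$, and $\sum_{m\ge r}|z_m|^2\to0$ by \eqref{psi}. Together with \eqref{lin}, these facts show that the numerator equals $Y_1+Y_2+o_P(\sqrt L)$, where
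\[
Y_1=\sum_{m\ge r}y_m\e_{n-m},\qquad Y_2=\sum_{0\le m<r}(y_m-z_m'\xi^\circ)\e_{n-m}.
\]
Both $Y_1$ and $\xi^\circ$ are $\mathcal F_{n-r}$-measurable. By \eqref{orth}, the conditional variance of $Y_2$ is $\sum_{m<r}y_m^2+|\xi^\circ|^2+o_P(L)$.

Next, $N|\xi^\circ|^2/k\to1$ in probability. Indeed, replacing $z_m$ by $u_m$ changes $\xi^\circ$ by a vector of mean squared length at most $N^{-1}\sum|x_m|^2=o(k/N)$. The new coordinates are $N^{-1}\sum_t\e_{t-j}\e_{t+1}$ for $0\le j<k$. They are uncorrelated, with variance $(N-r)/N^2$. Their joint fourth cumulants are $O(N^{-3})$, because each summand shares an innovation with a bounded number of summands of any given coordinate. The sum of their squares thus has variance $O(k/N^2+k^2/N^3)=o(k^2/N^2)$.

Put $V=(\sum_{m<r}y_m^2+k/N)/L\in[0,1]$, so that $\E Y_1^2=(1-V)L$. For Gaussian innovations it follows that, for each real $s$,
\begin{equation}\label{cf}
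\E\big[e^{isY_2/\sqrt L}\mid\mathcal F_{n-r}\big]=e^{-s^2V/2}+o_P(1),\qquad
\E e^{isY_1/\sqrt L}=e^{-s^2(1-V)/2}+o(1).
\end{equation}
Under A.3, Lemma \ref{rv}(a) gives $\max y_m^2=o(L)$. Burkholder's inequality gives
\[
\E\sum_m(z_m'\xi^\circ)^4\le CN^{-2}\sum_m|z_m|^4\le Ck/N^2=o(L^2).
\]
The largest coefficient in $Y_1$ and $Y_2$ is then $o_P(\sqrt L)$. So \eqref{cf} holds again, by a second-order expansion of the characteristic function of $\e_0$. In both cases, conditioning on $\mathcal F_{n-r}$ gives $\E e^{is(Y_1+Y_2)/\sqrt L}\to e^{-s^2/2}$.
\end{proof}

\paragraph{Remark}
Theorem 3 of \cite{Godet} requires $K_n^4=O(n)$ and $K_n^{1+2d}=o(n^{1-2d})$, and normalises by $s_k$. Under A.3, Theorem \ref{thclt} shows that this normalisation is correct for a divergent order exactly when $k=o(\sqrt n)$. For $k/\sqrt n\to\infty$ it is replaced by $\sqrt{k/n}$, as under short memory.

\section{Appendix}

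\subsection{A preliminary lemma and the proof of Lemma \ref{crude}}\label{appA}

Let $m=2k-1$. For $\mathbf x\in\mathbb C^m$, let $\mathcal H(\mathbf x)=(\mathbf x_{i+j})_{0\le i,j<k}$ be the associated Hankel matrix. We write $\sigma_{\min}$ for the smallest singular value.

We bound each entry of $\mathcal H^{-1}$ in a Fourier frame by averaging over a perturbation of bounded rank. This idea comes from the a priori bound of Aizenman and Molchanov \cite{AM}. We also use the inequality of Carbery and Wright \cite{CW}: a nonzero real polynomial $P$ of degree at most $4$ in a standard Gaussian vector satisfies $\PP(|P|\le s\|P\|_2)\le Cs^{1/4}$ for all $s>0$.

\begin{lm}\label{hankel}
Let $\mathbf g$ be standard Gaussian in $\mathbb R^m$. There is an absolute constant $C$ such that, for all $\mathbf x\in\mathbb R^m$ and $s>0$,
\[
\PP\big(\sigma_{\min}(\mathcal H(\mathbf x+\mathbf g))<s\big)\le Cm^3s^{1/8}.
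\]
\end{lm}

\begin{proof}
We may assume $s\le1$. The polynomial $P=\det\mathcal H$ is not zero, so $\mathcal H=\mathcal H(\mathbf x+\mathbf g)$ is almost surely invertible. For an $m$th root of unity $\lambda$, put $\mathbf v_\lambda=(\lambda^j)_{0\le j<m}$ and $\mathbf u_\lambda=(\lambda^j)_{0\le j<k}$. Then $\mathcal H(\mathbf v_\lambda)=\mathbf u_\lambda\mathbf u_\lambda'$, where the transpose involves no conjugation. Let $\partial_\lambda$ be the derivative in the direction $\mathbf v_\lambda$. We have $\partial_\lambda P/P=\mathbf u_\lambda'\mathcal H^{-1}\mathbf u_\lambda$. Since $\mathcal H$ is symmetric, a second differentiation gives
\begin{equation}\label{logdet}
(\mathbf u_\lambda'\mathcal H^{-1}\mathbf u_\mu)^2=\frac{\partial_\lambda P\,\partial_\mu P-P\,\partial_\lambda\partial_\mu P}{P^2}.
\end{equation}

Let $E\subset\mathbb R^m$ be spanned by the real and imaginary parts of $\mathbf v_\lambda$ and $\mathbf v_\mu$. Then $\dim E\le4$, and every matrix in $\mathcal H(E)$ has rank at most $4$. Condition on the component of $\mathbf g$ orthogonal to $E$. Almost surely, $P$ becomes a nonzero polynomial of degree at most $4$ in at most four standard Gaussian variables. Scale it to have $L^2$ norm $1$. These polynomials form a space of bounded dimension, and $|\mathbf v_\lambda|=\sqrt m$. So the numerator in \eqref{logdet} has $L^1$ norm at most $Cm$. Therefore
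\[
\PP\big(|\mathbf u_\lambda'\mathcal H^{-1}\mathbf u_\mu|>1/s\big)\le\PP(|P|\le\sqrt s)+Cms\le Cms^{1/8}.
\]
By Parseval's identity, $\|\mathcal H^{-1}\|_F^2=m^{-2}\sum_{\lambda,\mu}|\mathbf u_\lambda'\mathcal H^{-1}\mathbf u_\mu|^2$. A union bound over $(\lambda,\mu)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{crude}]
Let $\mathbf Y_t=(X_{t+1},\dots,X_{t+m})'$. It is an $\mathcal F_t$-measurable vector plus $B(\e_{t+1},\dots,\e_{t+m})'$, where $B=(b_{i-j})$ is lower triangular and $B^{-1}=(a_{i-j})$. By A.2, translating $\e_0$ by $c$ changes its law by at most $C|c|$ in total variation. Let $\mathbf g$ be an independent standard Gaussian vector and let $\nu>0$. Given $\mathcal F_t$, the laws of $\mathbf Y_t$ and $\mathbf Y_t+\nu\mathbf g$ are then at total variation distance at most $C\nu\sum_i\E|(B^{-1}\mathbf g)_i|\le Cm\nu$. Lemma \ref{hankel}, with $\nu=s^{1/9}$, gives
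\[
\PP\big(\sigma_{\min}(\mathcal H(\mathbf Y_t))<s\mid\mathcal F_t\big)\le Cm\nu+Cm^3(s/\nu)^{1/8}\le Cn^3s^{1/9}.
\]

Fix an integer $J>18q$ and take $t=K_n+jm$ for $0\le j<J$. For large $n$, the rows of each $\mathcal H(\mathbf Y_t)$ are, in reversed coordinates, $k$ of the vectors $\X_l(k)$ with $K_n\le l<n$. Hence
\[
\|G^{-1}\|\le\|\Sigma(k)\|\,\|\widehat\Sigma_n(k)^{-1}\|\le\gamma(0)\,n^2\,\sigma_{\min}(\mathcal H(\mathbf Y_t))^{-2}
\]
for each of these $t$. Successive conditioning yields $\PP(\|G^{-1}\|>\gamma(0)n^2s^{-2})\le(Cn^3s^{1/9})^J$. With $s=n^{-27}\lambda^{-1/2}$ this reads $\PP(\|G^{-1}\|>\gamma(0)n^{56}\lambda)\le C^J\lambda^{-J/18}$ for all $\lambda>0$. Integration proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{rv}}\label{appB}

We use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions \cite[Chapter 1]{BGT}. Under A.3 they give the standard relation
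\[
\gamma(h)\sim hb_h^2\int_0^\infty s^{d-1}(1+s)^{d-1}\,ds .
\]
Put $\alpha_i=\sum_{l<i}a_l$ and $\bar\alpha_i=i^{-d}/\ell(i)$. The generating functions of $(a_j)$ and $(b_j)$ are reciprocal and $\sum b_j=+\infty$, so $\sum a_l=0$. Hence
\[
\alpha_i=-\sum_{l\ge i}a_l\sim\frac{\sin(\pi d)}\pi\,\bar\alpha_i .
\]
In the notation of the proof of Lemma \ref{coord}, let $\alpha=(\alpha_1,\dots,\alpha_k)'$ and $\zeta=W\alpha=D\one$. By \eqref{S},
\begin{equation}\label{zeta}
\one'\Sigma(k)^{-1}\one=|\zeta|^2=\alpha'W^2\alpha,\qquad A_k=\alpha_{k+1}-w'\zeta=\alpha_{k+1}-(Hg)'W^2\alpha .
\end{equation}

\paragraph{Existence of the limits in (a)}
Fix $d'\in(d,1/2)$. The splitting that led to \eqref{H}, combined with Potter's bounds, now gives $|H_{ij}|\le Ci^{-d'}(i+j)^{d'-1}$. For $s,t>0$, a Riemann sum in \eqref{filter} gives
\[
kH_{\lceil ks\rceil,\lceil kt\rceil}\longrightarrow\frac{d\sin(\pi d)}\pi\int_0^t\lambda^{d-1}(s+t-\lambda)^{-d-1}\,d\lambda ,
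\]
the terms with small $l/k$ being controlled by Karamata's theorem.

Identify a vector $(\varphi_i)$ isometrically with the step function $s\mapsto\sqrt k\,\varphi_{\lceil ks\rceil}$. Then $H$ is represented by the integral operator from $L^2(0,\infty)$ to $L^2(0,1)$ with kernel $kH_{\lceil ks\rceil,\lceil kt\rceil}$. This kernel is dominated by $Cs^{-d'}(s+t)^{d'-1}$. The dominating kernel is homogeneous of degree $-1$, and $\int_0^\infty(1+t)^{d'-1}t^{-1/2}dt<\infty$. It therefore defines a bounded operator on $L^2(0,\infty)$ \cite[Theorem 319]{HLP}. By dominated convergence, $H$ and $H'$ converge strongly as $k\to\infty$. So does $W^2=(I+HH')^{-1}$, since these inverses have norm at most $1$.

Dominated convergence also shows that $\sqrt k\,g$ converges in $L^2(0,\infty)$, and that $\alpha/(\sqrt k\,\alpha_k)$ converges in $L^2(0,1)$ to $s^{-d}$. All these limits depend only on $d$. By \eqref{S} and \eqref{zeta}, the first three of the quantities
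\begin{equation}\label{univ}
ks_k^2,\qquad \frac{|\zeta|^2}{k\alpha_k^2},\qquad \frac{A_k}{\alpha_k},\qquad k\gamma(k)\alpha_k^2
\end{equation}
have finite limits depending only on $d$. The same is true of the fourth, by the asymptotics of $\gamma(k)$ and $\alpha_k$. It is therefore true of $k\gamma(k)^2\Lambda_k$.

The coefficients $y_m$ are the entries of $-W^2Hg$ and $g-H'W^2Hg$. Multiplied by $\sqrt k$, these vectors converge in $L^2$. The numbers $ky_m^2$ are the integrals of their squares over intervals of length $1/k$. Hence $k\max y_m^2\to0$.

\paragraph{Values of the limits}
Let $\phi_j\in(-1,1)$ be the partial autocorrelations, and put $A_0=1$ and $\sigma_0^2=\gamma(0)$. The Durbin--Levinson recursion and the associated Cholesky factorisation give
\[
A_k=\prod_{j=1}^k(1-\phi_j),\qquad \sigma_k^2=\prod_{j>k}(1-\phi_j^2)^{-1},\qquad \one'\Sigma(k)^{-1}\one=\sum_{j=0}^{k-1}\frac{A_j^2}{\sigma_j^2}.
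\]
In particular $A_k>0$ and $\Lambda_k>0$. The limits can be computed on fractionally integrated noise, for which \cite{Hosking}
\[
\phi_j=\frac d{j-d},\qquad \gamma(k)\sim\frac{\Gamma(1-2d)}{\Gamma(d)\Gamma(1-d)}k^{2d-1}.
\]
For this process,
\[
s_k^2\sim\frac{d^2}k,\qquad A_k\sim\frac{\Gamma(1-d)}{\Gamma(1-2d)}k^{-d},\qquad \Lambda_k\sim\frac{kA_k^4}{1-2d}.
\]
This proves (a). It also shows that the limits of \eqref{univ} are positive. So for any process satisfying A.3,
\begin{equation}\label{sizes}
A_k\asymp\bar\alpha_k,\qquad |\zeta|\asymp\sqrt k\,\bar\alpha_k,\qquad |w|\le|g|\le Ck^{-1/2}\qquad(k\ge1).
\end{equation}

\paragraph{Remote coefficients}
Let $m/k\to\infty$, $j=m-k+1$ and $1\le i\le k+1$. With $b_l=0$ for $l<0$,
\[
H_{ij}-\alpha_ib_m=-\sum_{l\ge i}a_l(b_{i+j-1-l}-b_m).
\]
Fix a small $\lambda>0$. By uniform convergence, the terms $l\le\lambda m$ contribute at most $(C\lambda+o(1))b_m\bar\alpha_i$. The others contribute at most $C_\lambda b_m\bar\alpha_m=o(b_m\bar\alpha_i)$. Thus $H_{ij}=b_m(\alpha_i+o(\bar\alpha_i))$, uniformly in $i$ and $k$. Since $\sum_{i\le k}\bar\alpha_i^2\le Ck\bar\alpha_k^2$, formulas \eqref{far}, \eqref{zeta} and \eqref{sizes} give
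\begin{equation}\label{remote}
|z_m-b_m\zeta|=o(b_m|\zeta|),\qquad y_m=b_mA_k(1+o(1))\qquad(m/k\to\infty).
\end{equation}

\paragraph{Proof of (b)}
Here $\prec$ refers to powers of $h$. Let $e_m=\sqrt k(\iota_m+y_m)$ be the coefficients of $\sqrt k\,\e_{t+1,k}$. The formula for fourth moments of linear processes gives
\begin{equation}\label{four}
\begin{split}
kc_k(h)={}&\Big(\sum_mz_m'z_{m+h}\Big)\Big(\sum_me_me_{m+h}\Big)+\Big(\sum_mz_me_{m+h}\Big)'\Big(\sum_me_mz_{m+h}\Big)\\
&+\kappa\sum_mz_m'z_{m+h}\,e_me_{m+h}.
\end{split}
\end{equation}
Let $m_0=h^{1-\epsilon/2}$, so that $m_0/k\to\infty$ and $\sum_{m>m_0}b_mb_{m+h}\sim\gamma(h)$. By \eqref{remote}, the parts $m>m_0$ of the first four sums are, up to a relative error $o(1)$,
\begin{equation}\label{mains}
\gamma(h)|\zeta|^2,\qquad \gamma(h)kA_k^2,\qquad \gamma(h)\sqrt kA_k\zeta,\qquad \gamma(h)\sqrt kA_k\zeta .
\end{equation}
By \eqref{sizes}, each has size $h^{o(1)}(k/h)^{1-2d}$.

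We show that the parts $m\le m_0$ are smaller by a power of $h$. By \eqref{psi},
\[
\sum_{m\le m_0}(|x_m|+|e_m|)\prec k^{1/2}(m_0/k)^d,\qquad
\sup_{m\ge-1}(|z_{m+h}|+|e_{m+h}|)\prec k^{1/2-d}h^{d-1}.
\]
The product of these bounds is $(k/h)^{1-2d}(m_0/h)^d$. This covers all terms except those containing $u_m$. Orthogonality of the $u_m$ gives $|\sum_mu_me_{m+h}|\prec(k/h)^{1-d}$. By \eqref{far} and \eqref{H}, $\sum_mu_m'z_{m+h}=\tr(W\tilde H)$ for a $k\times k$ matrix with entries $\tilde H_{ij}\prec i^{-d}h^{d-1}$. Hence
\[
\Big|\sum_mu_m'z_{m+h}\Big|\le\sum_i|\tilde H_{ii}|+\|W-I\|_F\|\tilde H\|_F\prec(k/h)^{1-d}.
\]
So \eqref{mains} gives the four full sums up to a relative error $o(1)$.

Finally, $\sum_{m\ge0}|z_m||e_m|\le ks_k\prec\sqrt k$. The last sum in \eqref{four} is therefore $O_\prec(k^{3/2-2d}h^{2d-2})$, which is $O_\prec((k/h)^{2-2d})$. This is smaller than $(k/h)^{2-4d}$ by a power of $h$. We conclude that $kc_k(h)\sim2k\gamma(h)^2A_k^2|\zeta|^2$, which is (b). \qed

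\end{document}
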